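# An Approximation Scheme for Adaptive Sensor Selection Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic and screening systems often reach a verdict by a weighted vote of costly sensors. If labels are never revealed and nothing is assumed about them, a system that skips sensors can guarantee the accuracy of the full panel only by reproducing its verdict. We ask how cheaply this can be done when each sensor may be chosen in the light of earlier outputs. For independent sensors this is the NP-hard problem of evaluating a linear threshold function at least expected cost, where the best known approximation ratio has been 3. We obtain ratio $1+\varepsilon$ for every $\varepsilon>0$, in polynomial time with an exponent independent of $\varepsilon$. Costs, weights and probabilities are arbitrary, and the threshold is not relaxed. The result also holds for sensors correlated through a hidden state with boundedly many values, as in the Dawid–Skene model. It yields a polynomial-time unsupervised learner with sublinear regret against all decision trees that compute the verdict.

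## 1 Introduction

A clinic combines test results into a risk score, a checkpoint combines several detectors, and a labeling platform combines the votes of its workers. Each reading has a price, and the outcome is often settled before all readings are taken. The true label may never become known, so the system cannot check whether skipping a sensor did harm.

Hanawal et al. [1] and Verma et al. [2] formalized this as unsupervised sensor selection (USS). Their sensors form a fixed cascade. The learner chooses one of its $K$ stopping points, and a dominance assumption links the observable disagreements to the unobservable errors.

This paper lets the learner use any decision tree and makes no assumption on the labels. We fix a weighted vote of the whole panel and ask for the cheapest policy that is guaranteed to be as accurate. The benchmark thus differs from that of [2]: it ranges over far more strategies, but does not give up accuracy to save cost. The main difficulty becomes computational. A policy must track exponentially many sets of unread sensors, and arbitrarily small differences in weight can decide whether it may stop.

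The contributions are as follows.

- We give a policy, USS-Blocks, whose expected cost is at most $1+\varepsilon$ times the optimum (Theorem 1). To our knowledge no ratio below 3 was known, even for independent sensors and a single threshold.
- We prove a structure theorem (Theorem 2). At any given cost scale, after a cheap preliminary step, a near-optimal policy needs only a constant number of fixed blocks of sensors, each read as a unit.
- We show that the guarantee can be attained online from unlabeled outputs, with no dominance or identifiability condition (Theorem 3).

### 1.1 Related Work

For independent sensors our problem is stochastic evaluation of a linear threshold function. Equal weights admit an exact algorithm [3], and general weights make the problem NP-hard [4]. Deshpande, Hellerstein and Kletenik [5] gave the 3-approximation; see [6] for a recent survey. The version with several thresholds, stochastic score classification [7], has constant-factor approximations [8, 9]. Nielsen, Rohwedder and Schewior [10] gave an approximation scheme for the best *non-adaptive* order with equal weights and equal costs. Work on noisy decision trees, such as [11], aims to identify the hidden state, which is a different target.

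Policies that read blocks of items, and the use of Poisson approximation to find them, come from work on stochastic knapsack and related dynamic programs [12, 13, 14]. Those schemes relax the capacity or need a small state space. Here the threshold must be met exactly, from either side. De [15] used anti-concentration to avoid such a relaxation in a non-adaptive knapsack problem.

We also borrow geometric phases with a random offset [16], quantile grouping [17], conditioning to weaken correlations [18], and sparse sampling [19].

## 2 Adaptive USS Problem

There are $K$ sensors. Sensor $j$ has cost $c_j>0$ and output $Y^j\in\{0,1\}$. Write $c(S)=\sum_{j\in S}c_j$. A hidden state $H\in[M]$ has prior $\pi$. Given $H=h$, the outputs are independent with laws $P_{hj}$, and we write $P_h=\bigotimes_jP_{hj}$. The case $M=1$ is that of independent sensors. The label $Y$ is never observed, and its conditional law given the outputs is arbitrary.

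The panel has integer weights $w_j\ge0$ with sum $W$, and integer cutoffs $0=\alpha_1<\dots<\alpha_{r+1}=W+1$. Its *verdict* is
$$f=i\quad\text{if}\quad\alpha_i\le\sum_jw_jY^j<\alpha_{i+1}.$$
Negative weights are handled by flipping outputs. In the binary Dawid–Skene model [20], where $H=Y$, the Bayes rule is such a vote with $r=2$ [21].

For $s\in\{0,1\}$, define the *gain* $G_s(S)=\sum_{j\in S}w_j\mathbb 1\{Y^j=s\}$. After reading $S$, the smallest and largest possible scores are $G_1(S)$ and $W-G_0(S)$. So the verdict is determined exactly when
$$G_0(S)\ge\theta_{0,i}\ \text{ and }\ G_1(S)\ge\theta_{1,i}\quad\text{for some }i\in[r],\tag{1}$$
where $\theta_{1,i}=\alpha_i$ and $\theta_{0,i}=W+1-\alpha_{i+1}$. After some readings, the remaining problem again has the form (1), with shifted thresholds and with the posterior in place of $\pi$.

### 2.1 Safe Policies

A policy reads sensors one at a time, adaptively and possibly at random. Let $C_\sigma$ be the total cost paid by policy $\sigma$, with $C_\sigma=\infty$ if it stops before (1) holds.

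**Definition 1.** A policy is *safe* if it stops only when (1) holds, and then predicts $f$. We write $\mathrm{OPT}$ for the least expected cost of a safe policy.

The following observation, a form of Proposition 2 in [2], explains the name.

**Proposition 1.** Let $\hat Y$ be the prediction of any policy. The supremum of $\mathbb P\{\hat Y\ne Y\}-\mathbb P\{f\ne Y\}$ over conditional laws of $Y$ equals $\mathbb P\{\hat Y\ne f\}$.

*Proof.* The triangle inequality gives the upper bound, and $Y=f$ attains it. ∎

Hence, if every output vector has positive probability, a policy is guaranteed to be as accurate as the panel only if it is almost surely safe. We assume $f$ is not constant, so $\mathrm{OPT}\ge c_{\min}:=\min_jc_j$.

## 3 Algorithm for a Known Distribution

In this section the instance is given by rational numbers of total bit length $|I|$.

**Theorem 1.** There is a computable function $\Phi$ with the following property. For every instance and every $\varepsilon\in(0,1]$, the randomized policy USS-Blocks is safe, has expected cost at most $(1+\varepsilon)\mathrm{OPT}$, and runs in total time $\Phi(M,r,\lceil1/\varepsilon\rceil)\,|I|^{O(1)}$.

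We reduce the problem to minimizing the capped cost $\mathbb E\min(C,1)$ within an additive error. Equivalently, we maximize the prior average of the *payoffs*
$$\Pi_h(\sigma)=\mathbb E_{P_h}(1-C_\sigma)_+ .$$
Say that $\tau$ *$\delta$-matches* $\sigma$ if $\Pi_h(\tau)\ge\Pi_h(\sigma)-\delta$ for every $h$. Given disjoint sets of sensors, called *blocks*, a *block policy* reads only whole blocks, which it chooses adaptively.

**Definition 2.** An instance, given together with a product law $Q=\bigotimes_jQ_j$, is *$\Gamma$-tame* if $\chi^2(P_{hj}\|Q_j)\le\Gamma^2c_j$ for all $h$ and $j$.

**Theorem 2.** For all $M,r,\Gamma,\delta$ there is an $N$ such that every $\Gamma$-tame instance has a family of at most $N$ blocks for which every policy is $\delta$-matched by a block policy.

The theorem follows by applying the next two propositions with $\delta/2$. In both, the constants are computable, and the sets can be found in time $|I|^{O(1)}$ times a computable function of the parameters.

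**Proposition 2.** For all $M,\Gamma,\delta$ there is a $b$ such that every $\Gamma$-tame instance has a set of sensors of total cost at most $b$ for which every policy is $\delta$-matched by a policy confined to that set.

**Proposition 3.** For all $M,r,\Gamma,b,\delta$ there is an $N$ such that the conclusion of Theorem 2 holds for every $\Gamma$-tame instance of total cost at most $b$.

The proofs are in the supplementary material. We group similar sensors into classes and drive each class by one Brownian motion or one Poisson process. A policy that reads each class in a fixed order can then simulate any other policy at almost the same cost.

The two policies obtain slightly different gains, which matters because (1) is exact. If the simulated policy leaves efficient sensors unread, a few extra readings make up the difference. On the sensors that it exhausts, anti-concentration shows that the difference is unlikely to cross a threshold.

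### 3.1 USS-Blocks

Below, $\pi$ denotes the current posterior and $Q_j=\sum_h\pi_hP_{hj}$. States of posterior zero are dropped. The policy halts as soon as (1) holds.

> **USS-Blocks** (input: the instance and $\varepsilon$)
>
> 1. Set $\ell=\lceil6/\varepsilon\rceil$ and $\delta=\ell^{-\ell-1}/4$. Draw $u$ uniformly from $[\ell]$ and put $U_i=c_{\min}\ell^{\ell i-u}$.
> 2. For phases $i=1,2,\dots$, measure costs in units of $U_i$ and run Lines 3–6. End the phase just before a reading that would take its cost above 1.
> 3. While some unread $j$ has $\sum_h\pi_h^2\,\chi^2(P_{hj}\|Q_j)>c_j/\delta$, read it.
> 4. Build the blocks of Theorem 2 for the states with $\pi_h\ge\delta/M$, using $\Gamma=M\delta^{-3/2}$.
> 5. Read the blocks, choosing each by the sampling rule in the proof of Lemma 1.
> 6. Read the remaining sensors in any order.

When Line 3 ends, each state kept in Line 4 has $\chi^2(P_{hj}\|Q_j)\le c_j/(\delta\pi_h^2)\le\Gamma^2c_j$. So Theorem 2 applies.

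### 3.2 Cost Analysis

**Lemma 1.** Condition on the history before a phase, and let $C$ be the cost that Lines 3–6 would incur if never cut off. Then
$$\mathbb E\min(C,1)\le\inf_\sigma\mathbb E\min(C_\sigma,1)+4\delta,$$
where $\sigma$ ranges over policies for the remaining problem.

*Proof.* By Bayes' rule, reading $j$ raises $\sum_h\pi_h^2$ by $\sum_h\pi_h^2\chi^2(P_{hj}\|Q_j)$ in expectation. Since $\sum_h\pi_h^2\in[0,1]$, Line 3 costs at most $\delta$ in expectation. It does not raise the expected optimum of the remaining problem, because a policy can look up outputs already seen.

Restricting to block policies loses at most $\delta$ on the states kept in Line 4. The other states have total posterior at most $\delta$.

Choosing blocks is a decision process with at most $N$ steps, at most $N$ actions per step, and payoff in $[0,1]$. Following [19], estimate its value recursively. For each available block, average the estimated values after $n$ outcomes simulated from the posterior, and then take the largest average.

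Let $e_d$ be the worst-case expected maximum error of these averages when $d$ blocks remain. Then $e_0=0$ and $e_d\le N(e_{d-1}+n^{-1/2})$, so $e_d\le N^{N+1}n^{-1/2}$. Choosing the block with the largest fresh estimate at each step loses at most $2N^{N+2}n^{-1/2}$ in total. This is at most $\delta$ for $n=\lceil4N^{2N+4}/\delta^2\rceil$. ∎

*Proof of Theorem 1.* The policy is safe by construction. It finishes no later than the first phase with $U_i\ge c([K])$, so there are polynomially many phases. The number of simulations per phase depends only on $M,r,\varepsilon$. This gives the running time.

Fix $u$ and return to the original cost units. Charge phase $i$ its actual cost if it determines the verdict, and $U_i$ if it is run and does not. Let $A_i$ be its expected charge and $a_i$ the probability that it is run. Put $A_0=U_0<c_{\min}$. Then $a_iU_{i-1}\le A_{i-1}$ for all $i\ge1$.

Let $C^\star$ be the cost of an optimal policy on the same outputs. Given the history before phase $i$, that policy solves the remaining problem at cost at most $C^\star$. Since $4\delta U_i=U_{i-1}/\ell$, Lemma 1 gives
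$$A_i\le\mathbb E\big[\mathbb 1\{\text{phase }i\text{ is run}\}\min(C^\star,U_i)\big]+\frac{a_iU_{i-1}}{\ell}\le\frac{2A_{i-1}}{\ell}+\int_{U_{i-1}/\ell}^{U_i}\mathbb P\{C^\star>t\}\,dt .$$
Also $A_0=\int_0^{U_0}\mathbb P\{C^\star>t\}\,dt$. Summing over $i$,
$$\Big(1-\frac2\ell\Big)\sum_iA_i\le\mathrm{OPT}+\sum_{i\ge0}\int_{U_i/\ell}^{U_i}\mathbb P\{C^\star>t\}\,dt .$$
The intervals $(U_i/\ell,U_i]$ are disjoint over all pairs $(i,u)$. Hence the last sum averages to at most $\mathrm{OPT}/\ell$ over $u$. The ratio is at most $(\ell+1)/(\ell-2)\le1+\varepsilon$. ∎

**Discussion on optimality.** Exact optimization is NP-hard: if every output equals 1, the problem is minimum knapsack.

The running time also cannot be polynomial in $M$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Take the elements of a set system as equally likely states, its sets as unit-cost sensors, and OR as the verdict. This is min-sum set cover, which is NP-hard to approximate within any constant below 4 [22].

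Our $\Phi$ is an iterated exponential. Theorem 1 settles approximability but does not give a practical method, and we report no experiments.

## 4 Unknown Distribution of Sensor Outputs

Now consider the online protocol of [2], with adaptive reading allowed. In each of $T$ rounds a fresh output vector is drawn. The learner knows the costs, the vote and $M$. It does not know $\pi$ or the $P_{hj}$, and it sees no labels.

All safe policies make the same prediction errors. So the regret of a safe learner in sensing cost plus errors, against the best safe policy, is
$$\mathcal R_T=\text{total sensing cost}-T\cdot\mathrm{OPT}.$$

We use a theorem of Feldman, O'Donnell and Servedio [23]. For fixed $M$, given samples from any mixture $P$ of $M$ product laws on $\{0,1\}^K$, their algorithm runs in time $\mathrm{poly}(K/\alpha)\log(1/\beta)$. With probability at least $1-\beta$ it outputs a mixture $\hat P$ of $M$ product laws with $\mathrm{KL}(P\|\hat P)\le\alpha$.

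**Theorem 3.** Fix $M$ and $r$, and let $\bar c=c([K])$. There is a safe learner that uses no labels and satisfies
$$\mathbb E\,\mathcal R_T\le\varepsilon T\cdot\mathrm{OPT}+\bar c\,T_0,\qquad T_0=\mathrm{poly}(K,\bar c/c_{\min},1/\varepsilon).$$
After $\mathrm{poly}(T_0)$ preprocessing, each round takes time $\Phi(M,r,\lceil2/\varepsilon\rceil)$ times a polynomial in $T_0$ and the input length.

*Proof.* Put $\Delta=\varepsilon c_{\min}/(10\bar c)$. Read all sensors for $T_0$ rounds and compute $\hat P$. By Pinsker's inequality, $T_0$ can be chosen so that $\hat P$ is within total variation distance $\Delta$ of $P$ with probability at least $1-\Delta$.

From then on, run USS-Blocks for $\hat P$ with accuracy $\varepsilon/2$. If an output that is impossible under $\hat P$ appears, read everything. When $\hat P$ is accurate, the expected cost of any safe policy differs by at most $\Delta\bar c$ between the two laws. Each later round therefore has expected cost at most
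$$(1+\varepsilon/2)(\mathrm{OPT}+\Delta\bar c)+2\Delta\bar c\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

**Corollary 1.** For fixed $M$ and $r$, there is a safe unsupervised learner that runs in time polynomial in $T$ and the input length and has
$$\mathbb E\,\mathcal R_T\le\varepsilon_TT\cdot\mathrm{OPT}+\bar c\cdot\mathrm{poly}(K,\bar c/c_{\min},\log T),$$
where $\varepsilon_T\to0$ independently of the instance.

*Proof.* We may take $\Phi$ increasing and time-constructible. Let $1/\varepsilon_T$ be the largest integer $k\le\log T$ with $\Phi(M,r,2k)\le T$, or 1 if there is none. Apply Theorem 3, skipping the preprocessing if $T_0\ge T$. ∎

## 5 Conclusion

The verdict of a weighted panel can be reproduced at nearly the least possible expected cost, in polynomial time and without labels. This holds for independent sensors and for sensors that share a hidden state with boundedly many values.

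Three questions remain open. Can the running time be polynomial in $1/\varepsilon$? Can the number of verdicts be unbounded? Is there a similar scheme when a small probability of disagreeing with the panel is allowed?

# Supplementary Material

## A Lemmas for Propositions 2 and 3

Throughout, the instance is $\Gamma$-tame. A policy's payoff is unchanged if it quits rather than spend more than 1. So we discard sensors with $c_j>1$ and assume that the policy $\sigma$ to be matched spends at most 1.

Let $L_h(S)=\prod_{j\in S}P_{hj}(Y^j)/Q_j(Y^j)$. A policy that reads the random set $S$ satisfies
$$\Pi_h=\mathbb E_Q[L_h(S)(1-C)_+],\qquad\mathbb E_QL_h(S)=1.\tag{2}$$
Moreover $L_h(S)^2e^{-\Gamma^2c(S)}$ is a supermartingale under $Q$. Hence $\mathbb E_QL_h(S)^2\le e^{\Gamma^2}$ if $c(S)\le1$.

We couple $\sigma$ with a new policy $\tau$ so that each sees outputs with law $Q$. Primed quantities, such as $S'$, $G_s'$ and $L_h'$, belong to $\sigma$. Probabilities refer to this coupling unless stated otherwise.

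### A.1 Rounding

Fix a small $\nu$, a large $R$, and a $\kappa$ that is small in terms of $\Gamma$ and $R$. The *rare value* of sensor $j$ is its less likely output under $Q$, with ties broken arbitrarily. The other value is *typical*. Let $q_j\le1/2$ and $q_{jh}$ be the probabilities of the rare value under $Q$ and $P_h$. There are three sorts of sensors.

- **Dense:** $q_j\ge Rc_j$. Put
$$\zeta_j=\sqrt{\frac{c_j}{q_j(1-q_j)}}\,\big(\mathbb 1\{Y^j\text{ is rare}\}-q_j\big).$$
Under $Q$ it has mean 0 and variance $c_j$, and $|\zeta_j|\le R^{-1/2}$. We can write $P_{hj}/Q_j=1+\xi_{jh}\zeta_j$ with $|\xi_{jh}|\le\Gamma$. Round $\xi_{jh}$ toward zero to a multiple of $\nu$.
- **Sparse:** $q_j<Rc_j$ and $c_j\le\kappa$. Round $q_j/c_j$ and $q_{jh}/c_j$ up to positive multiples $\rho_j$ and $\rho_{jh}$ of $\nu$. The rare value now has probabilities $\rho_jc_j$ and $\rho_{jh}c_j$.
- **Heavy:** all other sensors. These are unchanged.

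The *kind* of a dense or sparse sensor consists of its sort, its rare value and its rounded parameters.

**Lemma 2.** Rounding changes every payoff by at most $\nu+\sqrt{\nu\Gamma}$, and the rounded instance is $(2\Gamma+2)$-tame. The number of dense kinds is bounded in terms of $M,\Gamma,\nu$. The number of sparse kinds is bounded in terms of $M,\Gamma,\nu,R$.

*Proof.* For a dense sensor, the new law is $\tilde P=tP_{hj}+(1-t)Q_j$ with $t\in[0,1]$ and $(1-t)|\xi_{jh}|\le\nu$. Thus
$$\mathrm{KL}(P_{hj}\|\tilde P)\le\chi^2(P_{hj}\|\tilde P)\le(1-t)\xi_{jh}^2c_j\le\nu\Gamma c_j .$$
By the chain rule and Pinsker's inequality, the law of a run of cost at most 1 moves by at most $\sqrt{\nu\Gamma}$ in total variation. Each sparse probability moves by at most $\nu c_j$, which contributes at most $\nu$.

For a sparse sensor, $\rho_j\le R+1$. Tameness gives $|\rho_{jh}-\rho_j|\le\Gamma\sqrt{\rho_j}+\nu\le(\Gamma+1)\sqrt{\rho_j}$. For small $\kappa$ all the new rare probabilities are at most $1/2$, and the new $\chi^2$ is at most $2(\Gamma+1)^2c_j$. The counts follow from these ranges. ∎

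Each of the two main proofs starts by rounding. From then on, $Q$, $P_h$, $q_j$ and $\Gamma$ refer to the rounded instance.

### A.2 From couplings to payoffs

Say that a set $S$ read by $\tau$ *covers* $S'$ if $G'_s(S')\ge\theta_{s,i}$ implies $G_s(S)\ge\theta_{s,i}$ for all $s$ and $i$.

**Lemma 3.** Suppose $\tau$ reads $S$, then selects a set $E$ of unread sensors and reads it. Suppose that with probability at least $1-\gamma$:

1. $S\cup E$ covers $S'$;
2. $c(S)\le c(S')+\gamma$ and $c(E)\le\gamma$;
3. $L_h(S)\ge(1-\gamma)L'_h(S')$ for all $h$.

Then $\tau$ $\delta$-matches $\sigma$, provided $\gamma$ is small in terms of $\Gamma$ and $\delta$.

*Proof.* Fix $h$. Given the past of $\tau$, if $c(E)\le\gamma$ then $L_h(E)$ has mean 1 and variance at most $e^{\Gamma^2\gamma}-1$. So outside an event of probability $\gamma_1=\gamma+(e^{\Gamma^2\gamma}-1)\gamma^{-2/3}$, conditions 1–3 hold and $L_h(E)\ge1-\gamma^{1/3}$. In that case
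$$L_h(S\cup E)(1-C_\tau)_+\ge L'_h(S')\big((1-C_\sigma)_+-4\gamma^{1/3}\big).$$
By (2) and Cauchy–Schwarz, $\Pi_h(\tau)\ge\Pi_h(\sigma)-4\gamma^{1/3}-(\gamma_1e^{\Gamma^2})^{1/2}$. The loss tends to zero with $\gamma$. ∎

### A.3 Tracking a policy

A *class* is a set $A$ of sensors of one kind. Suppose we are given disjoint classes. Each has a *queue* $B\subseteq A$, listed in a fixed order, with either $B=A$ or $c(B)\ge2$.

Cut each queue into consecutive *segments*. Their cost lies in $[1/(2R),1/R]$ for a dense class and in $[\kappa,2\kappa]$ for a sparse class, except that the last segment may be cheaper.

Give each class an independent driving process. A reader keeps a clock for each class and generates outputs as follows.

- For a dense class, the process is a standard Brownian motion. To read $j$, advance the clock until the increment of the process hits one of the two values of $\zeta_j$. That value is the output. This is Skorokhod's embedding [24]. The elapsed time $t_j$ satisfies $\mathbb Et_j=c_j$ and $\mathbb Et_j^2\le4\mathbb E\zeta_j^4\le4c_j/R$.
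- For a sparse class, the process is Poisson with the common rate $\rho$. To read $j$, advance the clock by $-\rho^{-1}\log(1-\rho c_j)$. The output is rare if a point is passed.

By the strong Markov property, any adaptive reader sees independent outputs with law $Q$.

Both $\sigma$ and a policy called the *tracker* use these processes, with separate clocks. Outside the classes, the tracker reads what $\sigma$ reads and the two see the same outputs. Within a class, the tracker reads the next segment whenever $\sigma$ needs the process beyond the tracker's clock, until the queue runs out.

The tracker is a legitimate randomized policy. On seeing a real output, it samples the corresponding piece of the process from its conditional law given that output. It samples the process beyond the end of the queue freely. It can therefore simulate $\sigma$.

The fixed orders define real outputs for all queue sensors, whether read or not. Letting $\sigma$ read all remaining sensors after it stops defines a full vector of primed outputs with law $Q$. The sets $S'$ and $S$ always denote what $\sigma$ and the tracker have read at the original stopping time.

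**Lemma 4.** Let $\beta>0$ and $b\ge1$. For a given class $A$, the following hold with probability at least $1-\beta$.

- (a) $|c(S\cap A)-c(S'\cap A)|\le\beta$, and $|\log L_h(S\cap A)-\log L'_h(S'\cap A)|\le\beta$ for all $h$.
- (b) If $A$ is sparse, then $S\cap A$ and $S'\cap A$ contain equally many rare outputs.
- (c) Suppose $B=A$ and $c(A)\le b$. If $A$ is dense, then $|\sum_{j\in A}(\zeta_j-\zeta_j')|\le\beta$. If $A$ is sparse, then it has equally many real and primed rare outputs.

For a dense class it suffices that $R$ be large in terms of $M,\Gamma,b,\beta$. For a sparse class it suffices that $\kappa$ be small in terms of $M,\Gamma,b,\beta,\nu,R$.

*Proof.* Put $t=c(S'\cap A)\le1$.

*Dense class.* For either reader, $\sum(t_j-c_j)$ and $\sum(\zeta_j^2-c_j)$ are martingales. Up to cost $b+2$ their variances are at most $4(b+2)/R$. By Doob's inequality, they all stay within $R^{-1/3}$ of zero with probability $1-O(R^{-1/3})$.

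The tracker reads the shortest run of segments whose clock reaches that of $\sigma$, or the whole queue if there is none. Since $c(B)\ge t$, on the event above
$$|c(S\cap A)-t|\le2R^{-1/3}+1/R .$$
So the two final clocks differ by $O(R^{-1/3})$. A reader's sum of the $\zeta_j$ is the value of the Brownian motion at its clock. By uniform continuity on $[0,b+3]$, the difference of the two sums tends to zero in probability, uniformly over classes and policies.

With $\xi_h$ the common parameter of the class, Taylor expansion gives
$$\log L_h=\xi_h\sum\zeta_j-\tfrac12\xi_h^2\sum\zeta_j^2+O(R^{-1/2})$$
for either reader. This proves (a). For (c), after all of $A$ is read both clocks are within $R^{-1/3}$ of $c(A)$, and the same continuity argument applies.

*Sparse class.* Reading $j$ advances a clock by an amount in $[c_j,(1+\rho\kappa)c_j]$. For small $\kappa$, the tracker's final clock is therefore at least that of $\sigma$ and exceeds it by at most $3\kappa$. The costs differ by $O(\kappa)$.

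Apply the strong Markov property at the end of $\sigma$'s run. With probability $1-O(\kappa)$, no point lies between the two final clocks. Also, with probability $1-O(\kappa)$, no two points of $[0,b+2]$ lie within $2\kappa$ of each other. Each reader then sees one rare output per point passed. This proves (b). It also proves (c), since the clocks coincide after all of $A$ is read.

Finally, a reader with $n$ rare outputs and cost $t+O(\kappa)$ has
$$\log L_h=n\log(\rho_h/\rho)-(\rho_h-\rho)t+O((n+1)\kappa).$$
Here $n$ is at most a Poisson variable of mean $\rho(b+2)$. This proves (a). ∎

In both applications, the number of dense classes is bounded before $R$ is chosen, and the number of sparse classes is bounded before $\kappa$ is chosen. We can therefore take a union bound over classes, with one value of $\beta$ for the dense classes and another for the sparse classes. In particular, for $\eta\le\gamma$ fixed before $R$, the event
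$$\sum_A|c(S\cap A)-c(S'\cap A)|\le\eta,\qquad L_h(S)\ge(1-\gamma)L'_h(S')\ \text{ for all }h\tag{3}$$
can be given probability as close to 1 as we wish.

### A.4 Fast sensors

Given $R_0$, call sensor $j$ *$s$-fast* if $Q\{Y^j=s\}\ge R_0c_j$, and *$s$-slow* otherwise. Its *$s$-efficiency* is its expected gain per unit cost,
$$d_j^s=w_jQ\{Y^j=s\}/c_j .$$

**Lemma 5.**

- (a) Let $E$ be a fixed nonempty set of $s$-fast sensors of efficiency at least $\lambda$. Then $G_s(E)\ge\lambda c(E)/2$, except with probability $4/(R_0c(E))$.
- (b) Let $V$ be a set of $s$-fast sensors of efficiency at most $\lambda$. Suppose each class that meets $V$ lies in $V$ and has its efficiencies in an interval of length $\eta\lambda$. Put $x=\sum_{j\in S'\cap V}c_jd_j^s$. Outside an event of probability $3/(R_0\eta^2)$, (3) implies
$$G'_s(S'\cap V)\le x+\eta\lambda,\qquad G_s(S\cap V)\ge x-3\eta\lambda .$$

*Proof.* The case $\lambda=0$ is trivial. An $s$-fast sensor of efficiency at most $\lambda$ has $w_j\le\lambda/R_0$. Its gain therefore has variance at most $c_j\lambda^2/R_0$.

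For (a), lower the weights until every efficiency equals $\lambda$, and apply Chebyshev's inequality.

For (b), a reader's gain in $V$ minus $\sum c_jd_j^s$ is a martingale. Stop the tracker's martingale before its cost exceeds 2, which changes nothing on (3). By Chebyshev's inequality, both martingales end within $\eta\lambda$ of zero, except with probability $3/(R_0\eta^2)$. Comparing class by class, (3) gives $\sum_{j\in S\cap V}c_jd_j^s\ge x-2\eta\lambda$. ∎

All these estimates are effective, so every parameter chosen below is computable. In class labels we use the convention $0/0=0$.

## B Proof of Proposition 2

Choose $\nu$ and then $\gamma$ small in terms of $\Gamma$ and $\delta$, and put $\eta=\gamma/32$. Then choose $R$ large, $\kappa$ small and an integer $m$ large, in this order. Round the instance and take $R_0=R$.

**Step 1: dense and sparse sensors.** Let $\mathcal F_s$ consist of the dense sensors and the sparse sensors with typical value $s$. All of them are $s$-fast. List $\mathcal F_s$ by decreasing $s$-efficiency. Let $\mathcal T_s$ be the shortest prefix of cost at least 2, and let $\lambda_s$ be its least efficiency. If there is no such prefix, let $\mathcal T_s=\mathcal F_s$.

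Divide the dense and sparse sensors outside $\mathcal T_0\cup\mathcal T_1$ into *families*. Two sensors share a family if they have the same kind and the same value of $\lfloor d_j^s/(\eta\lambda_s)\rfloor$ for each $s$ with $j\in\mathcal F_s$. The number of dense families is bounded independently of $R$. The number of sparse families is bounded independently of $\kappa$.

List each family by decreasing weight and cut it into groups of cost in $[2,3]$, the last possibly cheaper. Keep $\mathcal T_0$, $\mathcal T_1$ and the first $m$ groups of every family. For now, keep all heavy sensors too.

Now let $\sigma$ be given. In each family with more than $m$ groups, choose among the first $m$ a group $B$ with $\mathbb E\,c(S'\cap B)\le1/m$. Form a class from $B$ and all later groups, with queue $B$.

The policy $\tau$ first runs the tracker. Then, for each $s$ with $c(\mathcal T_s)\ge2$, it selects unread sensors $E_s\subseteq\mathcal T_s$ of total cost in $[\gamma/4,\gamma/2]$. This is possible because $\sigma$ spends at most 1. Finally it reads the union $E$ of these sets. So $\tau$ uses only sensors that were kept.

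We claim that $G_s(S\cup E)\ge G'_s(S')$ for both $s$, with probability as close to 1 as we wish. There are three contributions.

- Sensors of $S$ outside the classes contribute equally to both sides.
- Consider a sparse class with rare value $s$. By Lemma 4(b), both policies see equally many rare outputs in it. Except with probability $(R+1)/m$, those seen by $\sigma$ all lie in groups after $B$. Their weights are then no larger than those seen by $\tau$.
- The remaining classes lie in $\mathcal F_s$, and exist only if $c(\mathcal T_s)\ge2$. By Lemma 5(b), $\tau$ falls behind on them by at most $4\eta\lambda_s$. By Lemma 5(a), applied given the past, $G_s(E_s)\ge\gamma\lambda_s/8=4\eta\lambda_s$.

The failure probabilities are made small by $R$, $\kappa$ and $m$ in turn. Together with (3), the claim verifies the hypotheses of Lemma 3.

**Step 2: heavy sensors.** Make the policy from Step 1 quit before its cost exceeds 1. It then reads at most $1/\kappa$ heavy sensors.

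Define the *type* of a heavy sensor by rounding $c_j$ and all the $P_{hj}(1)$ down to multiples of $\gamma\kappa$. List each type by decreasing weight, cut it into groups of $\lceil1/\kappa\rceil$ sensors, and keep the first $m$ groups.

In each type with more than $m$ groups, some group $B$ among the first $m$ satisfies
$$\sum_hP_h\{\text{the policy reads a sensor of }B\}\le\frac M{\kappa m}.$$
Answer every request for a sensor in a later group with the output of a fresh member of $B$. Quit if a member of $B$ itself is requested.

Under each $P_h$, the new run can be coupled to see the same outputs as the old one, except with probability
$$\gamma+(\text{number of types})\cdot\frac M{\kappa m}\le2\gamma .$$
When the outputs agree, the cost rises by at most $\gamma$ and neither gain falls. Each payoff thus falls by at most $3\gamma$.

The sensors kept do not depend on $\sigma$, and their total cost is bounded in terms of $M,\Gamma,\delta$. For small $\nu$ and $\gamma$, the losses from the two steps and from two uses of Lemma 2 sum to at most $\delta$. ∎

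## C Proof of Proposition 3

We use the Kolmogorov–Rogozin inequality [25]. Write $\mathcal Q(X,l)=\sup_x\mathbb P\{x\le X\le x+l\}$. There is an absolute constant $C_0$ such that, for independent $X_j$ and $0<l_j\le l$,
$$\mathcal Q\Big(\sum_jX_j,\,l\Big)\le C_0\,l\,\Big(\sum_jl_j^2\big(1-\mathcal Q(X_j,l_j)\big)\Big)^{-1/2}.\tag{4}$$

Assume $b\ge1$. Choose $\nu$ and then $\gamma$ so that Lemma 3 and two uses of Lemma 2 lose at most $\delta$ in total. Put
$$n=\lceil16b/\gamma\rceil+1,\qquad\mu=\frac{\gamma}{32n},\qquad\eta=\frac{\mu}{10}.$$
Then choose $R_0,\omega,R,\psi,\kappa$ in this order. The parameters $R_0$ and $R$ are large and the others are small, each in terms of everything before it. In particular $R\ge\max(R_0,1/\omega)$.

Round the instance. Dense sensors are fast for both values, and sparse sensors are fast for their typical value. So an $s$-slow sensor is either heavy, or sparse with rare value $s$.

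### C.1 The blocks

*Buckets.* For each $s$, list the $s$-fast sensors by decreasing $s$-efficiency. Cut the list into at most $n$ buckets of cost in $[\gamma/16,\gamma/8]$, the last possibly cheaper. Let $F_{s,k}$ be the union of the first $k$ buckets, and let $\lambda_{s,k}$ be the least efficiency in bucket $k$. If no sensor is $s$-fast, use one empty bucket with $\lambda_{s,1}=0$.

*Heads.* For a dense sensor, put $a_j=w_j\sqrt{q_j(1-q_j)/c_j}$, so that its centered gain is $\pm a_j\zeta_j$. For each $F=F_{s,k}$, list the dense sensors of $F$ by decreasing $a_j$. The *head* of $F$ is the shortest prefix of cost at least $\mu$, and $a_F$ is the least $a_j$ in it. If there is no such prefix, the head is the whole list and $a_F=0$. All heads together cost at most $2n\cdot2\mu=\gamma/8$.

*Bands.* The sparse sensors satisfy $\sum q_j\le\Lambda:=(R+1)b$. List them by increasing weight. Cut the list into at most $2\Lambda/\psi+1$ *bands*, each with $\sum q_j\le\psi$.

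*Classes.* Partition the dense and sparse sensors that lie in no head. Two sensors share a class if they agree in all of the following:

- their kind;
- for each $s$, whether they are $s$-fast, and if so their bucket;
- $\lfloor d_j^s/(\eta\lambda_{s,k})\rfloor$, for each $(s,k)$ such that they are $s$-fast and outside $F_{s,k}$;
- if dense, $\lfloor a_j/(\omega a_F)\rfloor$ for each $F=F_{s,k}$ that contains them;
- if sparse, their band.

The two floors are at most $1/\eta$ and $1/\omega$. So the number of dense classes is bounded before $R$ is chosen, and the number of sparse classes is bounded before $\kappa$ is chosen. Each class is its own queue.

The blocks are the union of all heads, the individual heavy sensors, and the segments. Their number is bounded in terms of $M,r,\Gamma,b,\delta$.

The next lemma shows that exchanging sensors within bands rarely moves a sum across a given threshold, however widely the weights in a band vary.

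**Lemma 6.** Fix $z\in\mathbb R$. Consider the event that there exist a set $J$ of sparse sensors with rare real outputs, signs $e_j\in\{\pm1\}$, and sensors $j'$ in the same band as $j$, such that
$$\sum_{j\in J}e_jw_j<z\le\sum_{j\in J}e_jw_{j'} .$$
This event has probability at most $2\psi e^{2\Lambda}$.

*Proof.* Lay the sparse sensors along $[0,\sum q_j)$ in order of increasing weight, giving sensor $j$ an interval of length $q_j$. Let $w(u)$ be the weight at position $u$, extended by constants to all of $\mathbb R$. If $u$ lies in the interval of $j$, and $j'$ is in the same band, then $w(u-\psi)\le w_{j'}\le w(u+\psi)$.

Fix $l\ge1$ and a sign vector $\mathbf e\in\{\pm1\}^l$. Put
$$\mathcal C=\Big[0,\sum q_j\Big)^l,\qquad\mathcal U=\Big\{u\in\mathbb R^l:\sum_ie_iw(u_i)\ge z\Big\}.$$
An ordered tuple of $l$ distinct sensors is all rare with probability equal to the volume of its box in $\mathcal C$. If the tuple admits replacements as in the lemma, every $u$ in its box has $u\notin\mathcal U$ and $u+\psi\mathbf e\in\mathcal U$.

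Since $w$ is nondecreasing, $u\in\mathcal U$ implies $u+\psi\mathbf e\in\mathcal U$. So the total volume of these boxes is at most
$$|\mathcal U\cap(\mathcal C+\psi\mathbf e)|-|\mathcal U\cap\mathcal C|\le l\psi\Lambda^{l-1}.$$
A union bound gives $\sum_{l\ge1}\frac{2^l}{l!}\,l\psi\Lambda^{l-1}=2\psi e^{2\Lambda}$. ∎

### C.2 The block policy

Given $\sigma$, the policy $\tau$ reads the head block and then runs the tracker. When $\sigma$ stops, let $k_s$ be the first bucket for side $s$ in which $\sigma$ left sensors of total cost at least $\mu$ unread. If there is none, let $k_s$ be the last bucket. Then $\tau$ reads the rest of $F_{0,k_0}\cup F_{1,k_1}$. This is a block policy.

Head outputs that $\sigma$ does not request influence no decision. For the analysis we may therefore regard them as read at the end, as part of the set $E$ in Lemma 3. On the event (3),
$$c(E)\le\gamma/8+2(n\mu+\gamma/8+\eta)\le\gamma .$$
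It remains to show that $S\cup E$ covers $S'$ with high probability. Let $Z_s$ be the set of $s$-slow sensors.

**Step 1: reduction to boundedly many comparisons.** Fix $s$, and write $F=F_{s,k_s}$ and $\lambda=\lambda_{s,k_s}$. We show that, with high probability, some $D\in\{i\eta\lambda:i\in\mathbb Z,\ |i|\le1/\eta\}$ satisfies
$$G'_s(S'\setminus Z_s)\le G'_s(F)+D,\qquad G_s\big((S\cup E)\setminus Z_s\big)\ge G_s(F)+D.\tag{5}$$

If $k_s$ is the last bucket, take $D=0$. Otherwise, apply Lemma 5(a) to the part of bucket $k_s$ that $\sigma$ left unread, conditionally on $\sigma$'s run. This gives
$$G'_s(S'\cap F)\le G'_s(F)-\mu\lambda/2=G'_s(F)-5\eta\lambda .$$
Apply Lemma 5(b) to the $s$-fast sensors outside $F$, with a union bound over the possible values of $k_s$. For the resulting $x\in[0,\lambda]$,
$$G'_s(S'\setminus Z_s)\le G'_s(F)+x-4\eta\lambda,\qquad G_s\big((S\cup E)\setminus Z_s\big)\ge G_s(F)+x-3\eta\lambda .$$
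Take $D$ to be a multiple of $\eta\lambda$ in $[x-4\eta\lambda,\,x-3\eta\lambda]$.

By (5), covering follows if
$$G'_s(F)+G'_s(S'\cap Z_s)+D\ge\theta\quad\Longrightarrow\quad G_s(F)+G_s(S\cap Z_s)+D\ge\theta\tag{6}$$
holds for every $s$, every $F=F_{s,k}$, every $D$ on the corresponding grid, and every $\theta=\theta_{s,i}$. There are at most $N_0=2nr(2/\eta+1)$ such comparisons, and the list does not depend on the outputs.

Fix one comparison. Split $F$ into its dense, sparse and heavy parts $F^{\rm de}$, $F^{\rm sp}$ and $F^{\rm he}$. We will use twice that
$$\mathbb E\big[\text{number of subsets of }\{j\in Z_s:Y^j=s\}\big]=\prod_{j\in Z_s}\big(1+Q\{Y^j=s\}\big)\le e^{R_0b}.\tag{7}$$

**Step 2: dense sensors.** Head outputs agree in the two runs, so
$$G'_s(F^{\rm de})-G_s(F^{\rm de})=\sum\pm a_j(\zeta'_j-\zeta_j).$$
The sum runs over the sensors of the classes inside $F^{\rm de}$, and the sign is constant on each class.

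Write $a_j=\bar a_j+\hat a_j$, where $0\le\bar a_j\le a_F$ is constant on each class and $0\le\hat a_j\le\omega a_F$. Put $\Delta=\sqrt\omega\,a_F$.

The sums $\sum\pm\hat a_j\zeta_j$ and $\sum\pm\hat a_j\zeta'_j$ each have variance at most $\omega^2a_F^2b$. So both are at most $\Delta/3$ in absolute value, except with probability $18\omega b$. By Lemma 4(c), the terms in $\bar a_j$ contribute at most $\Delta/3$ with high probability once $R$ is large. Hence
$$G'_s(F^{\rm de})\le G_s(F^{\rm de})+\Delta .\tag{8}$$

**Step 3: sparse sensors.** Let $J$ be the set of sparse sensors in $F\cup(S\cap Z_s)$ with rare real outputs. Put $e_j=1$ if the rare value of $j$ is $s$, and $e_j=-1$ otherwise. Let $w_0$ be the total weight of the sensors in $F^{\rm sp}$ with typical value $s$.

Sparse sensors contribute $w_0+\sum_{j\in J}e_jw_j$ to the right side of (6). They contribute the same expression, with a set $J'$, to the left side. By Lemma 4(b) and (c), $J$ and $J'$ have equally many members in every class. So $J'$ arises from $J$ by replacements that preserve band and sign.

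Heavy outputs agree in the two runs. Let $I$ be the set of heavy sensors in $S\cap Z_s$ with output $s$. By (8), the premise of (6) implies
$$\sum_{j\in J'}e_jw_j\ \ge\ z_I:=\theta-D-\Delta-G_s(F^{\rm de})-G_s(F^{\rm he})-w_0-\sum_{j\in I}w_j .$$

Condition on all real dense and heavy outputs, which are independent of the real sparse outputs. Apply Lemma 6 to $z_I$ for every subset $I$ of the heavy $s$-slow sensors with output $s$. By (7), except with probability $2\psi e^{2\Lambda+R_0b}$, the last display implies $\sum_{j\in J}e_jw_j\ge z_I$. That is,
$$G_s(F)+G_s(S\cap Z_s)+D\ge\theta-\Delta .\tag{9}$$

**Step 4: removing $\Delta$.** If $a_F=0$, then (9) is already the conclusion of (6). Otherwise the head of $F$ costs at least $\mu$.

For $j$ in that head, put $l_j=\tfrac12a_F\sqrt{c_j/q_j}$. Then $l_j\le a_F/(2\sqrt R)\le\Delta$. Also $l_j<w_j$, so the gain of $j$ has concentration $1-q_j$ at scale $l_j$. Since $\sum l_j^2q_j\ge a_F^2\mu/4$, inequality (4) shows that the gain of the head lies in any given interval of length $\Delta$ with probability at most $2C_0\sqrt{\omega/\mu}$.

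Condition on all real outputs outside this head, which is disjoint from $Z_s$. By (7), except with probability $2C_0e^{R_0b}\sqrt{\omega/\mu}$, no subset $I\subseteq\{j\in Z_s:Y^j=s\}$ satisfies
$$G_s(F)+\sum_{j\in I}w_j+D\in[\theta-\Delta,\theta).$$
Then (9) implies the conclusion of (6).

### C.3 Total failure probability

Each failure probability is made smaller than $\gamma/5$ by one parameter, independently of the parameters chosen after it.

| Source | Bound | Parameter |
|---|---|---|
| Lemma 5 in Step 1 | $6n/(R_0\eta^2)+8/(R_0\mu)$ | $R_0$ |
| Steps 2 and 4 | $N_0\big(18\omega b+2C_0e^{R_0b}\sqrt{\omega/\mu}\big)$ | $\omega$ |
| Lemma 4, dense classes | $\beta$ per class | $R$ |
| Step 3 | $2N_0\psi e^{2\Lambda+R_0b}$ | $\psi$ |
| Lemma 4, sparse classes | $\beta$ per class | $\kappa$ |

So the hypotheses of Lemma 3 hold with probability at least $1-\gamma$. After undoing the rounding by Lemma 2, the block policy $\tau$ $\delta$-matches $\sigma$. This proves Proposition 3, and with it Theorem 2. ∎
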